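# A Polyhedral Approach to Non-Concave Dynamic Programming: Almost Linear Time in the Grid Size for Lipschitz Difference-of-Concave Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a method for discounted dynamic programs with a fixed number $n$ of continuous states, finitely many exogenous shocks, and return and constraint functions that are differences of Lipschitz concave functions. The class admits discrete choices, kinks and occasionally binding constraints, and its value functions need not be concave or continuous. On a grid of mesh $\delta$ the method computes upper and lower bounds on the value function in $\delta^{-n-o(1)}$ operations, where grid search takes $\delta^{-2n}$. It converges globally, and its bounds differ by at most $O(\delta)$ plus the change in value caused by moving the constraints by $O(\delta)$. When that change is itself $O(\delta)$, accuracy $\epsilon$ costs $\epsilon^{-n-o(1)}$. This exponent is optimal among methods that learn the primitives by evaluating them. At every discount factor, adding one binary choice to a concave problem with two shock values can force $\epsilon^{-n+o(1)}$ evaluations, even for a randomized method and a single initial state.

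## 1 Introduction

The subject of this paper is the cost of solving a dynamic program that has several continuous states and is not concave. Fixed adjustment costs, indivisible purchases and exit decisions all lead to such problems, usually in combination with kinks and occasionally binding constraints.

For concave problems, Fukushima and Waki (2013) showed that kinks and constraints are no obstacle to reliable computation. Their inner and outer polyhedral approximations give two contractions whose fixed points enclose the value function. They identify the need for concavity as the main limitation of their method, and note that restoring it with lotteries may not suit the application. Without concavity, each Bellman update requires a global maximization at every state. The general way to do this reliably is grid search, which compares all $\delta^{-2n}$ pairs of current and future states on an $n$-dimensional grid of mesh $\delta$.

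Faster methods need additional structure. Matrix searching uses monotonicity of the policy (Aggarwal et al., 1987; Gordon and Qiu, 2018). Fast Legendre transforms use a bilinear interaction between state and choice (Lucet, 1997). Max-plus finite elements draw their accuracy from semiconvexity of the value function, which kinks and constraints can destroy (Akian, Gaubert, and Lakhoua, 2008). Endogenous grid methods use first order conditions (Iskhakov et al., 2017; Druedahl and Jørgensen, 2017). Complexity bounds for non-convex dual dynamic programming count each global maximization as one step (Zhang and Sun, 2022).

We show that, in any fixed dimension, all the maximizations in a Bellman update can be done together, to the accuracy of the grid, in time almost linear in the number of grid points. We assume that the return and constraint functions are differences of Lipschitz concave functions, and nothing about the continuation value. The result is a pair of monotone contractions that bound the value function from below and above and can be iterated to the required precision in

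$$\delta^{-n}\exp\big(O(\sqrt{\log(1/\delta)})\big)$$

operations. The bounds are $O(\delta)$ apart whenever the value responds in a Lipschitz way to a shift in the constraints.

We also show that the exponent $n$ cannot be lowered by any method that learns the primitives through their values and supergradients. This is so even if the only non-concavity is a choice between two concave returns, the shocks are fair coin tosses, the discount factor is arbitrarily small, and the value is wanted at one state only. By comparison, a Lipschitz concave function can be approximated within $\epsilon$ by $O(\epsilon^{-n/2})$ affine pieces (Dudley, 1974).

The method has two parts, and both have antecedents. The first is a covering lemma: a convex function of $(x,y)$ is nearly affine on each of a small number of sets, each the product of a parallelepiped in $x$ and a parallelepiped in $y$. Its proof uses the regions of Macbeath (1952), the packing argument of Ewald, Larman, and Rogers (1970), and the idea of counting small regions through their polars, as in Arya et al. (2022). To our knowledge, the product structure, obtained at no cost in the exponent, is new. The second part applies this lemma recursively. It resembles the fast Radon transform of Brady (1998) and the butterfly algorithm of Candès, Demanet, and Ying (2009), which concern sums with smooth geometry. Its use of a large branching factor is familiar from partition trees (Matoušek, 1992). The lower bound ends with a hidden bump argument of the kind used by Chow and Tsitsiklis (1989). The work lies in making room for the bump using only concave returns, for which we use a multiscale expansion of the square in the spirit of Yarotsky (2017).

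The results are asymptotic. The constants grow quickly with $n$, and we report no numerical experiments. Primitives with unbounded slopes are excluded. Finally, although the bounds are always valid, they need not be close at states where the value jumps when the constraints are perturbed.

## 2 Setup

Let $I=[-1,1]^n$. We write $\|\cdot\|$ for the supremum norm of a vector or function and $|\cdot|$ for the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that depend only on $n$ unless we say otherwise.

The state $x$ and next period's state $y$ lie in a polytope $X\subset I$. The shock $z$ follows an exogenous Markov chain on a finite set $Z$ with transition probabilities $\pi$, and $\mathbb Ev(y,z)=\sum_{z'}\pi(z'|z)v(y,z')$. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$. Each period the decision maker picks an alternative $j\in\{1,\dots,J\}$ and a point $y\in X$ with $h_j(x,y,z)\ge0$, and receives $r_j(x,y,z)$. Some choice is feasible at every state.

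Let $\mathcal D$ be the set of functions on $3I\times3I$ that are given as the difference of two concave 1-Lipschitz functions. Our standing assumption is:

$$r_j(\cdot,\cdot,z)\in\mathcal D,\qquad h_j(\cdot,\cdot,z)\in\mathcal D,\qquad 0\le r_j\le1\ \text{ on }X\times X\times Z.$$

The numerical bounds are a choice of units. Up to scale, $\mathcal D$ contains all Lipschitz concave functions and all twice continuously differentiable functions, and it is closed under sums, differences, maxima and minima (Hartman, 1959). In particular, several constraints can be merged by taking their minimum.

An *evaluation* returns the values and supergradients of the concave components at one point. An *operation* is an evaluation, an arithmetic operation or comparison on real numbers, or a rounding to an integer.

To measure the effect of the constraints, define for $s\in\mathbb R$:

$$\mathbb T_sv(x,z)=\max\Big\{0,\ \sup_{j,\ y\in X}\{r_j(x,y,z)+\beta\mathbb Ev(y,z):h_j(x,y,z)\ge s\}\Big\},$$

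with $\sup\emptyset=-\infty$. This is a monotone $\beta$-contraction on the bounded functions on $X\times Z$. Its fixed point $V_s$ lies between $0$ and $H$ and is non-increasing in $s$. The value function is $V=V_0$, for which the floor at zero does not bind.

## 3 Approach

We start from a way of approximating a convex function that keeps its two arguments apart. A *cell* is a product $R=P\times Q$, where $P$ and $Q$ are images of $I$ under invertible affine maps. We write $\lambda R$ for its dilation about its center. The *remainder* of a convex function on a cell is the function minus a tangent plane at the center.

**Lemma 1.** *Let $f:3I\times3I\to[0,1]$ be convex and let $0<\tau\le1/8$. Then $I\times I$ can be covered by at most $C\tau^{-n}$ cells $R$ such that $3R\subset2I\times2I$ and every remainder of $f$ on $R$ is at most $\tau$ throughout $3R$. The cells can be found in $C\tau^{-C}$ operations.*

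The function $|x|^2+|y|^2$ needs order $\tau^{-n}$ convex pieces of any shape, so insisting on products loses only a constant factor. The cells must be allowed to tilt. A kink along a generic hyperplane already requires order $\tau^{-(2n-1)}$ boxes parallel to the axes.

Products matter because the slope of the tangent plane splits into a price for $x$ and a price for $y$. Once those prices are paid, what is left varies slowly on the cell. The two arguments can then be rounded separately, each to a coarse grid of its own. With $\tau=1/b$, one problem with $K^n$ grid points per argument becomes $Cb^n$ problems with $(K/b)^n$ points per argument. The total size grows only by the factor $C$, however large $b$ is.

We record the outcome of this recursion as a network. A *network on* a finite set $\hat X$ is a directed acyclic graph with weighted arcs, one source for each $x\in\hat X$, and one sink for each $y\in\hat X$. Its size is the number of vertices and arcs. The weight of a path is the sum of the weights of its arcs.

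**Theorem 2.** *Let $r,h\in\mathcal D$, let $0<\delta\le1/2$, and let $\hat X\subset I$ be finite. There is a network on $\hat X$ such that:*

*(i) every path from $x$ to $y$ has weight within $\delta$ of $r(x,y)$, and such a path exists only if $h(x,y)\ge-\delta$;*

*(ii) if $h(x,y)\ge0$, there is a path from $x$ to $y$.*

*Its size, and the number of operations needed to build it, are at most*

$$C|\hat X|+\delta^{-n}\exp\big(C\sqrt{\log(1/\delta)}\big).$$

Given arbitrary numbers at the sinks, one backward pass finds the largest sum of path weight and sink value for every source at once. This is the maximization in a Bellman update.

Fix $\delta\in(0,1/2]$. Take as given a grid $\hat X\subset X$ with at most $C\delta^{-n}$ points and a Borel rounding map $x\mapsto[x]\in\hat X$ that fixes grid points and satisfies $\|x-[x]\|\le\delta$. For each $(j,z)$, apply Theorem 2 to $(r_j,h_j-3\delta)$ and to $(r_j,h_j+2\delta)$. Let $r_j^L(\hat x,\hat y,z)$ and $r_j^U(\hat x,\hat y,z)$ be the largest weights of paths from $\hat x$ to $\hat y$ in these two networks, or $-\infty$ if there is no path. These arrays are never formed explicitly. Define

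$$\mathbb T^Lv(x,z)=\max\Big\{0,\ \max_{j,\ \hat y\in\hat X}\{r_j^L([x],\hat y,z)-3\delta+\beta\mathbb Ev(\hat y,z)\}\Big\},\tag{1}$$

$$\mathbb T^Uv(x,z)=\max\Big\{0,\ \max_{j,\ \hat y\in\hat X}\{r_j^U([x],\hat y,z)+3\delta+\beta\mathbb Ev(\hat y,z)\}\Big\}.\tag{2}$$

**Theorem 3L.** *$\mathbb T^L$ is a monotone $\beta$-contraction, and its fixed point satisfies*

$$V_{5\delta}-6\delta H\le V^L\le V.$$

**Theorem 3U.** *$\mathbb T^U$ is a monotone $\beta$-contraction, and its fixed point satisfies*

$$V\le V^U\le V_{-5\delta}+6\delta H.$$

These inequalities hold at every state, on or off the grid. They need no constraint qualification and no continuity of $V$. Proofs are collected in appendix A.

## 4 Implementation

### 4.1 Iteration and cost

The networks do not depend on $v$, $\beta$ or $\pi$, so they are built only once. Let $N=\lceil H\log(4/\delta)\rceil$. Starting from constant functions, compute

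$$v^L=(\mathbb T^L)^N0,\qquad v^U=(\mathbb T^U)^N(4H).$$

Let the policy $g$ select a maximizer $(j,\hat y)$ in (1), with $v=v^L$, wherever $\mathbb T^Lv^L>0$. Elsewhere let it make any feasible choice.

**Theorem 4.** *Computing $v^L$, $v^U$ and these maximizers takes at most*

$$J|Z|^2H\,\delta^{-n}\exp\big(C\sqrt{\log(1/\delta)}\big)$$

*operations, including the construction of the networks. The policy $g$ is feasible, and its value $V_g$ satisfies*

$$v^L\le V_g\le V\le v^U,\qquad v^U-v^L\le V_{-5\delta}-V_{5\delta}+14\delta H.$$

### 4.2 Accuracy

The computed gap $v^U-v^L$ always bounds both the error in the value and the loss from the policy. The next result says when the error is of the order of the mesh.

**Theorem 5.** *Fix the problem and let $\delta\to0$. The implied constants below may depend on the problem.*

*(i) Suppose $\|V_{-s}-V_s\|=O(s)$ as $s\downarrow0$. Then $\|v^U-v^L\|=O(\delta)$, so a uniform gap of $\epsilon$ costs $\epsilon^{-n}\exp(O(\sqrt{\log(1/\epsilon)}))$ operations. The hypothesis holds if there are no constraints ($h_j\equiv1$). It also holds if $V$ is Lipschitz in $x$, each $h_j$ is concave in $y$, and $\inf_{j,x,z}\max_{y\in X}h_j(x,y,z)>0$.*

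*(ii) Suppose $V$ is Lipschitz in $x$ and, for some $\kappa$ and all $j,z$, each $(x,y)\in X\times X$ is within $\kappa\max\{0,-h_j(x,y,z)\}$ of a pair in $X\times X$ at which $h_j\ge0$. Then $\|v^U-V\|=O(\delta)$.*

*(iii) Let $\mu$ be any Borel probability measure on $X\times Z$. For almost every $s\in\mathbb R$, the method applied with $h_j-s$ in place of $h_j$ gives bounds on $V_s$ with $\int(v^U-v^L)\,d\mu=O(\delta)$. Here the constant may also depend on $\mu$ and $s$.*

Part (ii) allows equality constraints, which cannot be tightened. Part (iii) allows value functions with jumps.

## 5 Examples

### 5.1 A firm with a fixed cost of investment

Add a fixed cost $\xi$ to the firm problem solved by Fukushima and Waki. The state is capital and debt, $(k,b)$. A firm that adjusts its capital pays the dividend

$$zk^\alpha-\phi(k,k')-\xi-b+\beta b',$$

where $\alpha\in(0,1)$ and $\phi$ is convex and piecewise linear. A firm that does not adjust pays $zk^\alpha-b+\beta b'$ and keeps at most its undepreciated capital. In both cases dividends must be non-negative and $b'\le\theta k$.

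Take a polytope of states on which $k$ is bounded away from zero and some choice is always feasible, and extend $k^\alpha$ linearly below that bound. After a change of units this is a problem of section 2 with $n=J=2$. Theorem 4 gives valid bounds in $\delta^{-2-o(1)}$ operations, against $\delta^{-4}$ for grid search, with no need to locate kinks or to identify which constraints bind.

### 5.2 Problems on which no method has a smaller exponent

Fix $n\ge1$ and $\beta\in(0,1)$. Let $\mathcal B$ be the class of problems with $X=[0,1]^n$, independent shocks equal to $0$ or $1$ with probability $1/2$, no constraints, and $J=2$. The two returns are concave and 1-Lipschitz on $3I\times3I$ and take values in $[0,1]$ on $X\times X$. An evaluation reports their values and least-norm supergradients. Let $\mathbf 1=(1,\dots,1)$.

**Theorem 6.** *There is a constant $C$, depending only on $n$ and $\beta$, for which the following holds for all small $\epsilon$. Suppose a randomized algorithm, on every problem in $\mathcal B$, finds $V(\mathbf 1,0)$ within $\epsilon$ with probability at least $2/3$. Then on some problem in $\mathcal B$ its expected number of evaluations is at least*

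$$\epsilon^{-n}\exp\big(-C\sqrt{\log(1/\epsilon)}\big).$$

Together with Theorem 5(i), this shows that the complexity of $\mathcal B$ has exponent exactly $n$. The answer is the same for evaluations and for operations, for deterministic and for randomized methods, and for one state and for all states.

Both the discrete choice and the risk are needed. Truncate the problem after $T\approx\log(H/\epsilon)/\log(1/\beta)$ periods. Without the discrete choice, the value at one state solves a single concave program in $O(n2^T)$ variables. Without risk, it is the best of $2^T$ concave programs in $nT$ variables. In either case the ellipsoid method has an exponent that does not depend on $n$. The exponent is likewise bounded at a fixed discount factor in the model of "The Cost of Solving a Discounted Bellman Equation at One State" (2026).

Nor can $\mathcal D$ be enlarged to all Lipschitz functions. A Lipschitz return can hide a spike of height of order $\epsilon$ in any of order $\epsilon^{-2n}$ disjoint places, so uniform bounds for that class require the exponent of grid search.

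## A Proofs

### A.1 Proof of Lemma 1

For a convex body $A\subset\mathbb R^n$ symmetric about the origin, let $A^\circ$ be its polar and $\|\cdot\|_A$ its norm. We use two classical facts (see Schneider, 2014). First, $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\ge c$. Second, every convex body $\Pi\subset\mathbb R^n$ contains a translate of $(\Pi-\Pi)/(n+1)$, because $-\Pi\subset n\Pi$ when the centroid is the origin.

*Step 1: regions of near linearity.* Write $w=(x,y)$ and $F(w)=f(w)+|w|^2$. On $2I\times2I$, $F$ is bounded by $C$ and $C$-Lipschitz. For $\|w\|\le5/4$ put

$$\Delta_w(s)=F(w+s)+F(w-s)-2F(w),$$

$$A(w)=\{u:|u|\le\tfrac12,\ \Delta_w(u,0)\le\tau\},\qquad B(w)=\{u:|u|\le\tfrac12,\ \Delta_w(0,u)\le\tau\},$$

and $M(w)=A(w)\times B(w)$. The function $\Delta_w$ is convex and even, so $A(w)$ and $B(w)$ are symmetric convex bodies, and they contain $c\tau I$. Since $\Delta_w(s)\ge2|s|^2$, they lie in the ball of radius $1/4$. Hence the inequality involving $\tau$ is an equality on their boundaries.

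Each $s\in M(w)/2$ is the midpoint of a point of $A(w)\times\{0\}$ and a point of $\{0\}\times B(w)$, so $\Delta_w(s)\le\tau$. Let $e$ be $F$ minus any tangent plane at $w$. Then $e\ge0$ and $e(w+s)+e(w-s)=\Delta_w(s)$, so

$$0\le e\le\tau\quad\text{on }w+M(w)/2.\tag{3}$$

Suppose $\|w'\|\le5/4$ and $w'\in w+M(w)/4$. For $s\in M(w)/4$, (3) gives $\Delta_{w'}(s)\le2\tau$, and hence $\Delta_{w'}(s/2)\le\tau$. Thus $M(w)/8\subset M(w')$. If in fact $w'\in w+M(w)/32$, then $w\in w'+M(w')/4$ and the roles can be reversed. So for $w\in I\times I$,

$$w'\in w+M(w)/32\quad\Longrightarrow\quad M(w)/8\subset M(w')\subset8M(w).\tag{4}$$

*Step 2: the cells.* Let $\theta=1/(24n)$. Choose $\eta\ge c\tau$, with $1/\eta$ an integer, so that $\eta(I\times I)\subset\theta M(w)$ for every $w$. Scan the points of $\eta\mathbb Z^{2n}$ in $I\times I$. Select a point unless it lies in $w_i+\theta M(w_i)$ for some previously selected $w_i$. Write $w_i=(x_i,y_i)$ and $M_i=M(w_i)=A_i\times B_i$. The sets $w_i+2\theta M_i$ cover $I\times I$.

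Among matrices whose $n$ columns lie in $A_i\cap\eta\mathbb Z^n$, let $G$ maximize $|\det G|$. By Cramer's rule, $A_i\cap\eta\mathbb Z^n\subset GI$. Every point of $A_i/2$ lies in a lattice cube whose corners belong to $A_i$. Therefore $A_i/2\subset GI\subset nA_i$. Put $P_i=x_i+GI/(6n)$, define $Q_i$ from $B_i$ in the same way, and let $R_i=P_i\times Q_i$. Then

$$w_i+2\theta M_i\subset R_i,\qquad 3R_i\subset w_i+M_i/2\subset2I\times2I.$$

So the cells cover $I\times I$. By (3), every remainder of $F$ is at most $\tau$ on $3R_i$, and the corresponding remainder of $f$ is no larger. All the searches range over $C\tau^{-C}$ possibilities, each tested in $C$ operations. It remains to count the cells.

Let $\lambda=\theta/65$. The sets $w_i+\lambda M_i$ are disjoint. Indeed, suppose those with indices $i<l$ share a point. Applying (4) twice gives $M_l\subset64M_i$. Then $w_l\in w_i+65\lambda M_i$, contrary to the selection rule.

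*Step 3: packing in price space.* Fix $y$ and let $\mathcal I(y)=\{i:y\in y_i+\lambda B_i\}$. We claim that

$$\sum_{i\in\mathcal I(y)}\frac1{\operatorname{vol}(A_i)}\le C\tau^{-n}.\tag{5}$$

We may assume $\mathcal I(y)$ is non-empty. For $i\in\mathcal I(y)$ the sets $x_i+\lambda A_i$ are disjoint. By (4), $A_i'=A(x_i,y)$ satisfies $A_i/8\subset A_i'\subset8A_i$. Let $\varphi=F(\cdot,y)$ and

$$\Pi_i=\{p:\varphi(x)\ge\varphi(x_i)+p\cdot(x-x_i)-\tau\ \text{ for all }x\in2I\}.$$

This is a compact convex subset of $CI$.

Take $u$ on the boundary of $A_i'$. Let $p^0,p^+,p^-$ be subgradients of $\varphi$ at $x_i$, $x_i+u$ and $x_i-u$. Then $(p^+-p^-)\cdot u\ge\Delta_{(x_i,y)}(u,0)=\tau$. Replacing $u$ by $-u$ if necessary, we have $a:=(p^+-p^0)\cdot u\ge\tau/2$. For all $x\in2I$,

$$\varphi(x)\ge\varphi(x_i+u)+p^+\cdot(x-x_i-u)\ge\varphi(x_i)+p^+\cdot(x-x_i)-a.$$

Hence $\Pi_i$ contains both $p^0$ and $p^0+\frac{\tau}{2a}(p^+-p^0)$. The support function of $\Pi_i-\Pi_i$ at $\pm u$ is therefore at least $\tau/2$. As $u$ was arbitrary, $\Pi_i-\Pi_i\supset\frac\tau2(A_i')^\circ$.

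Let $\kappa=1/(4n+4)$. By the second classical fact, $\Pi_i\supset p_i+2\kappa\tau(A_i')^\circ$ for some $p_i$. Put $\Pi_i'=p_i+\kappa\tau(A_i')^\circ$. For $p\in\Pi_i'$ we have $p+\kappa\tau(A_i')^\circ\subset\Pi_i$. So the function $\varphi_p(x)=\varphi(x)-p\cdot x$ satisfies

$$\varphi_p(x)\ge\varphi_p(x_i)+\kappa\tau\|x-x_i\|_{A_i'}-\tau\qquad(x\in2I).\tag{6}$$

Suppose $p\in\Pi_i'\cap\Pi_l'$ and $u\in A_l'$. Using (6) with index $l$, first at $x_l-u$ and then at $x_i$, gives

$$\varphi_p(x_l+u)\le2\varphi_p(x_l)+\tau-\varphi_p(x_l-u)\le\varphi_p(x_l)+2\tau\le\varphi_p(x_i)+3\tau.$$

Now (6) with index $i$ gives $\|x_l+u-x_i\|_{A_i'}\le4/\kappa$. In particular,

$$x_l+\lambda A_l\subset x_i+(32/\kappa)A_i.$$

Among the indices with $p\in\Pi_i'$, choose $i$ to minimize $\operatorname{vol}(A_i)$. The sets on the left are disjoint, so there are at most $(32/(\kappa\lambda))^n$ such indices.

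The sets $\Pi_i'$ thus lie in $CI$ and cover no point more than $C$ times. So their volumes sum to at most $C$. By the first classical fact, $\operatorname{vol}(\Pi_i')\ge c\tau^n/\operatorname{vol}(A_i)$. This proves (5).

*Step 4: the count.* Integrating (5) over $y\in2I$ gives

$$\sum_i\frac{\operatorname{vol}(B_i)}{\operatorname{vol}(A_i)}\le C\tau^{-n}.$$

Exchanging $x$ and $y$ gives the same bound for the sum of the reciprocals. Since $t+1/t\ge2$ for $t>0$, there are at most $C\tau^{-n}$ cells. ∎

### A.2 Proof of Theorem 2

Write $r=r^1-r^2$ and $h=h^1-h^2$ in terms of their concave components. The functions

$$f_1=-r^1,\qquad f_2=-r^2,\qquad f_3=-h^2,\qquad f_4=-\min\{h^1,h^2\}$$

are convex and 1-Lipschitz. We have $r=f_2-f_1$, and the constraint violation $\varphi=\max\{0,-h\}$ equals $f_4-f_3$.

For each cell $R$ below, fix subgradients of the $f_i$ at its center. Let $e_R^i\ge0$ be the resulting remainders and $e_R=\sum_ie_R^i$. Let $(p_R,q_R)$ be the subgradient of $f_2$ minus that of $f_1$.

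Let $D\ge3$ be the least integer with $288(D+1)2^{-D^2}\le\delta$, and put $b=2^D$. By minimality,

$$D\le C\sqrt{\log(1/\delta)},\qquad b^D\le2^{CD}/\delta.\tag{7}$$

*Step 1: a tree of cells.* We build a tree of depth $D$ in which each cell $R$ at level $t$ satisfies

$$3R\subset3I\times3I,\qquad e_R\le24b^{-t}\ \text{ on }3R.\tag{8}$$

The root is $I\times I$, where (8) follows from the Lipschitz bounds.

Given $R=P\times Q$ at level $t<D$, use the *local coordinates* in which $P$ and $Q$ are both $I$. This change of variables acts on $x$ and $y$ separately, so it takes cells to cells. Apply Lemma 1 to $e_R/(24b^{-t})$ with $\tau=1/b$, and make the resulting cells the children of $R$. They cover $R$, and there are at most $Cb^n$ of them. They satisfy (8) at level $t+1$, because subtracting an affine function does not change remainders.

*Step 2: rounding.* At level $t$, let $m_t=b^{D-t}$. Divide each of $P$ and $Q$, in local coordinates, into $m_t^n$ equal cubes, and use their centers as grids. Rounding $x$ and $y$ separately moves $w\in R$ to a point $w'\in R$ at local distance at most $1/m_t$. At level $D$, $w'$ is the center of $R$.

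Each $e_R^i$ is convex with values in $[0,24b^{-t}]$ on $3R$. It is therefore $12b^{-t}$-Lipschitz on $R$ in local coordinates, and rounding changes it by at most $\delta_0=12b^{-D}$. Consequently

$$|r(w)-r(w')-(p_R,q_R)\cdot(w-w')|\le2\delta_0.\tag{9}$$

Next write $\varphi=\ell+e_R^4-e_R^3$ with $\ell$ affine. Since $\varphi\ge0$, the affine function $\ell+24b^{-t}$ is non-negative on $3R$, and it is at most $\varphi+48b^{-t}$ there. The set $3R$ contains the ball of local radius 2 about $w$. It follows that

$$|\ell(w')-\ell(w)|\le\frac{\varphi(w)+48b^{-t}}{2m_t}.$$

Hence

$$\varphi(w')\le\Big(1+\frac1{2m_t}\Big)\varphi(w)+4\delta_0,\tag{10}$$

and the same holds with $w$ and $w'$ exchanged.

*Step 3: the network.* Each cell $R=P\times Q$ has an entry vertex for every grid point of $P$ and an exit vertex for every grid point of $Q$. Regard the sources and sinks as the entry and exit vertices of an extra parent of the root. Let $\delta_1=8(D+1)\delta_0$. For each cell $R=P\times Q$, add the following arcs.

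- For each entry vertex $x$ of its parent with $x\in P$, add an arc from that vertex to the entry vertex of $R$ at the rounded point $x'$. Its weight is $p_R\cdot(x-x')$.
- For each exit vertex $y$ of its parent with $y\in Q$, add an arc to that vertex from the exit vertex of $R$ at the rounded point $y'$. Its weight is $q_R\cdot(y-y')$.
- If $R$ is a leaf whose center $w$ satisfies $\varphi(w)\le\delta_1$, add an arc from its one entry vertex to its one exit vertex. Its weight is $r(w)$.

A path from $x$ to $y$ descends a chain $R_0,\dots,R_D$ and returns along the same chain. It determines points $w_{-1}=(x,y),w_0,\dots,w_D$, where $w_{t-1}\in R_t$ and $w_t$ is its rounding in $R_t$. Its weight is

$$r(w_D)+\sum_{t=0}^D(p_{R_t},q_{R_t})\cdot(w_{t-1}-w_t).$$

By (9), this is within $2(D+1)\delta_0\le\delta$ of $r(x,y)$.

Since $b\ge8$, we have $\prod_t(1+1/(2m_t))\le\exp(4/7)<2$. For any such sequence of roundings, (10) therefore gives

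$$\varphi(w_{-1})\le2\varphi(w_D)+\delta_1,\qquad\varphi(w_D)\le2\varphi(w_{-1})+\delta_1.\tag{11}$$

On a path, the first inequality gives $\varphi(x,y)\le3\delta_1\le\delta$. This proves (i).

Now let $h(x,y)\ge0$. The children of a cell cover it, so we can repeatedly round and pass to a child containing the rounded pair until we reach a leaf. By the second inequality in (11), that leaf has its arc. This proves (ii).

*Step 4: the cost.* There are at most $(Cb^n)^t$ cells at level $t$. The arcs between a cell at level $t$ and one of its children are found by scanning $2m_t^n$ vertices. Apart from $C|\hat X|$ for the sources and sinks, the size and the work are thus at most

$$\sum_{t=0}^{D}(Cb^n)^t\big(Cb^C+Cb^n\,b^{n(D-t)}\big)\le2^{CD}b^{nD}.$$

The claim follows from (7). ∎

### A.3 Proof of Theorem 3L

Monotonicity and the contraction property are immediate from (1). We will use the following comparison: if $\mathbb S$ is a monotone $\beta$-contraction and $\mathbb Sv\le v+a$ with $a\ge0$, then its fixed point is at most $v+aH$. This holds because $\mathbb S(v+aH)\le v+aH$. Note also that functions in $\mathcal D$ are 2-Lipschitz.

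If $r_j^L([x],\hat y,z)$ is finite, Theorem 2(i) gives $h_j([x],\hat y,z)\ge2\delta$. Hence

$$h_j(x,\hat y,z)\ge0,\qquad r_j^L([x],\hat y,z)-3\delta\le r_j(x,\hat y,z).\tag{12}$$

Thus $\mathbb T^LV\le V$, and so $V^L\le V$.

If $h_j(x,y,z)\ge5\delta$, then $h_j([x],[y],z)\ge3\delta$. Theorem 2 then gives $r_j^L([x],[y],z)\ge r_j(x,y,z)-3\delta$. Since $V^L(y,\cdot)=V^L([y],\cdot)$, we obtain $\mathbb T_{5\delta}V^L\le V^L+6\delta$. The comparison gives $V_{5\delta}\le V^L+6\delta H$. ∎

### A.4 Proof of Theorem 3U

The first claim is immediate from (2).

If $h_j(x,y,z)\ge0$, then $h_j([x],[y],z)\ge-2\delta$, so $r_j^U([x],[y],z)+3\delta\ge r_j(x,y,z)$. Since $V^U(y,\cdot)=V^U([y],\cdot)$, we have $\mathbb T_0V^U\le V^U$. Hence $V\le V^U$.

If $r_j^U([x],\hat y,z)$ is finite, then $h_j(x,\hat y,z)\ge-5\delta$ and $r_j^U([x],\hat y,z)+3\delta\le r_j(x,\hat y,z)+6\delta$. So $\mathbb T^Uv\le\mathbb T_{-5\delta}v+6\delta$ for every $v$. Take $v=V_{-5\delta}$ and apply the comparison. ∎

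### A.5 Proof of Theorem 4

One application of (1) or (2) needs $C|Z|^2|\hat X|$ operations for the expectations and one pass through each of $J|Z|$ networks. The pass also records a maximizing sink for each source. Multiplying by $N$ and using Theorem 2 gives the operation count.

We have $\mathbb T^L0\ge0$ and $\mathbb T^U(4H)\le1+6\delta+4\beta H\le4H$. So the lower iterates increase to $V^L$ and the upper iterates decrease to $V^U$. Each starts within $4H$ of its limit, and $\beta^N\le\delta/4$. Therefore

$$V^L-\delta H\le v^L\le V^L,\qquad V^U\le v^U\le V^U+\delta H.$$

Theorems 3L and 3U now give $V\le v^U$ and the bound on the gap.

By (12), $g$ is feasible. Let $\mathbb G$ be the operator that evaluates $g$ for one period. Where $\mathbb T^Lv^L>0$, (12) gives $\mathbb Gv^L\ge\mathbb T^Lv^L$. Elsewhere the same inequality holds because returns and $v^L$ are non-negative. Hence $\mathbb Gv^L\ge v^L$, and iterating gives $V_g\ge v^L$. Feasibility gives $V_g\le V$. ∎

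### A.6 Proof of Theorem 5

(i) The first claim follows from Theorem 4. Without constraints, $V_s=V$ for all $s\le1$.

For the other case, let $V$ be $L$-Lipschitz, let $\sigma>0$ be the stated infimum, and let $0<s\le\sigma$. Given $(j,x,z)$, choose $\bar y$ with $h_j(x,\bar y,z)\ge\sigma$. Replacing $y$ by $(1-s/\sigma)y+(s/\sigma)\bar y$ turns $h_j\ge-s$ into $h_j\ge0$, and turns $h_j\ge0$ into $h_j\ge s$. It moves $y$ by at most $2s/\sigma$. So $\|\mathbb T_{\pm s}V-V\|\le2(2+L)s/\sigma$, and $\|V_{\pm s}-V\|$ is at most $H$ times this.

(ii) Let $V$ be $L$-Lipschitz. A pair with $h_j\ge-s$ is within $\kappa s$ of a feasible pair. So $\mathbb T_{-s}V\le V+(2+2L)\kappa s$, which gives $V_{-s}\le V+O(s)$. Now use $V\le v^U\le V_{-5\delta}+7\delta H$.

(iii) Since $X$ is compact, $\mathbb T_s$ preserves upper semicontinuity, so $V_s$ is Borel. The function $m(s)=\int V_s\,d\mu$ is monotone, and so has a finite derivative almost everywhere. At such a point, $m(s-5\delta)-m(s+5\delta)=O(\delta)$. The proofs of the bounds on $v^L$ and $v^U$ did not use the existence of a feasible choice, so they apply to the shifted constraints. ∎

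### A.7 Proof of Theorem 6

Constants in this proof may depend on $n$ and $\beta$. Let $S$ be a large integer and $\rho=2^{-S^2}$. We first build a problem whose continuation value is close to a convex quadratic. We then use it to cancel the curvature of a concave return in which a bump may be hidden.

*Step 1: a convex function as an average of binary choices.* Let $q_{a,\theta}$ be the piecewise linear interpolant of $s\mapsto s^2$ at the nodes $\theta+a\mathbb Z$, and let $q_a=q_{a,0}$. Its slope rises by $2a$ at each node, and $0\le q_{a,\theta}(s)-s^2\le a^2/4$.

We claim that $\psi=q_{2a,\theta}-8q_a$ is the maximum of two concave functions. The nodes $\theta+2a\mathbb Z$ cut the line into intervals on which $\psi$ is concave. At each node the slope of $\psi$ rises by at most $4a$. The middle half of each interval contains a point of $a\mathbb Z$, where the slope falls by $16a$. So the slope of the chord over an interval is at least $4a$ below the initial slope of $\psi$ on that interval, and at least $4a$ above its final slope. Replacing $\psi$ by its chord on every second interval therefore gives a concave minorant. The two ways of doing this have maximum $\psi$, which proves the claim.

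Let $a_t=2^{-St}$ and $K=2^{S+1}$, so that $2a_t=Ka_{t+1}$. The average of $q_{2a_t,ia_{t+1}}$ over $i=0,\dots,K-1$ has the same slope jumps as $q_{a_{t+1}}$. Their difference is affine and bounded, hence constant. Thus

$$q_{a_{t+1}}=8q_{a_t}+\frac1K\sum_{i=0}^{K-1}\big(q_{2a_t,ia_{t+1}}-8q_{a_t}\big)+\text{constant}.$$

Iterate this for $t=0,\dots,S-1$, noting that $q_1$ is affine on $[0,1]$, and sum over coordinates. Up to an affine function, $q(x)=\sum_{l=1}^nq_\rho(x_l)$ is then a sum on $X$ of $nSK$ maxima of two concave functions.

Let $D\le CS$ be the least integer with $2^D\ge nSK$. Padding with zeros, we can write

$$q=\text{affine}+2^{-D}\sum_{\omega\in\{0,1\}^D}\max\{f_\omega^1,f_\omega^2\}\quad\text{on }X.\tag{13}$$

Each $f_\omega^j$ is concave on $\mathbb R^n$. On $\{\|x\|\le R\}$, its absolute value and Lipschitz constant are at most $2^{CS}(1+R)^2$.

*Step 2: letting the shocks do the averaging.* Let $\mathbf e$ be the first unit vector, and put

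$$G_z(x)=(x+2z\mathbf e)/8,\qquad B=[1/2,5/8]^n.$$

For a binary word $\omega=z_1\cdots z_t$, let $G_\omega=G_{z_1}\circ\dots\circ G_{z_t}$. Consider the projections on the first coordinate of the sets $G_\omega(B)$ with $|\omega|\le D$ and of the sets $G_\omega(X)$ with $|\omega|=D+1$.

These intervals are at mutual distance at least $d=8^{-D-1}$. Indeed, $G_{\omega0}(X)$, $G_{\omega1}(X)$ and $G_\omega(B)$ are subsets of $G_\omega(X)$ whose projections are at least $8^{-|\omega|-1}$ apart. Apply this to the longest common prefix of two words.

To each of these intervals $[s,s']$ attach the affine function

$$x\mapsto(x_1-s)(x_1-s')-x_1^2.$$

When $x_1$ lies in one of the intervals, the function attached to that interval is below all the others by at least $d^2$.

For $j=1,2$, add $\sigma f_\omega^j\circ G_\omega^{-1}$ to the function attached to $G_\omega(B)$ whenever $|\omega|=D$. Let $u_j$ be the minimum of all the attached functions. Choose $\sigma\in[2^{-CS},1]$ so that the added terms are 1-Lipschitz and at most $d^2/2$ in absolute value on $3I$. Then $u_j$ is concave and 3-Lipschitz on $3I$, and over each interval it equals the function attached to that interval.

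Consider the returns

$$r_j^0(x,y,z)=u_j(x)-4\|y-G_z(x)\|,$$

and put

$$W(x)=\sum_{t\ge0}(\beta/2)^t\sum_{|\omega|=t}\max_ju_j(G_\omega(x)).$$

The Lipschitz constant of $W$ is at most $24/7<4$. Substitution in the Bellman equation shows that the value function is $V^0(x,z)=\max_ju_j(x)+\beta W(G_z(x))$, that $\mathbb EV^0=W$, and that $y=G_z(x)$ is optimal.

On $B$, every term of $W$ with $t\ne D$ is affine. So (13) gives

$$W=\ell+\gamma q\quad\text{on }B,\qquad\gamma=\sigma\beta^D\ge2^{-CS},\tag{14}$$

with $\ell$ affine. The coefficients of $\ell$ are bounded by $C$, because $W$ and $\gamma q$ are bounded by $C$ on $B$.

*Step 3: adding an earlier decision.* Call a function *tame* if, for each $z$, it is concave, bounded by $C$ and $C$-Lipschitz on $3I\times3I$.

Suppose tame returns $r_j$ have value function $V$, which is then $C$-Lipschitz. Suppose an optimal policy never leaves a set $E\subset X\cap\{x_1\le s\}$. Let $B'\subset E$ be a cube, let $A'\subset X\cap\{x_1\ge s+1/8\}$, and let $F$ be tame. Define

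$$r_j'=\min\big\{r_j,\ F(x,y,z)-M\operatorname{dist}(y,B')-M'(x_1-s-1/16)\big\}.$$

Take $M$ at least the sum of the Lipschitz constants of $F$ and $V$. Then take $M'$ so large that, on $X\times X$, the minimum is the first term when $x_1\le s$ and the second when $x_1\ge s+1/8$. Both constants depend only on the bounds in the definition of tameness, and $r_j'$ is tame.

The new value function satisfies $V'\le V$, with equality on $E$. At a state in $A'$, moving $y$ to its nearest point in $B'$ cannot lower the objective, by the choice of $M$. Hence

$$V'(x,z)=-M'(x_1-s-1/16)+\max_{y\in B'}\{F(x,y,z)+\beta\mathbb EV(y,z)\}\qquad(x\in A'),\tag{15}$$

and an optimal policy never leaves $E\cup A'$.

*Step 4: the hard problems.* Let $A=B+\mathbf 1/4=[3/4,7/8]^n$ and $R=2\sqrt n\,\rho$. Choose $m\ge c\rho^{-2n}$ disjoint closed Euclidean balls of radius $R$ with centers $w_i\in A\times B$. Put $\chi_0=0$ and

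$$\chi_i(w)=\frac{\max\{0,R^2-|w-w_i|^2\}^2}{4R^2}\qquad(i=1,\dots,m).$$

For $i\ge1$, $\chi_i(w_i)=n\rho^2$. Each $\chi_i$ is continuously differentiable, with Hessian at most twice the identity off the boundary of its ball. So $\chi_i(w)-|w|^2$ is concave.

For each $i=0,\dots,m$, apply step 3 to $r_j^0$ with $s=5/8$, $E=X\cap\{x_1\le5/8\}$, $B'=B$, $A'=A$, and

$$F(x,y,0)=-4\|y-x+\mathbf 1/4\|,$$

$$F(x,y,1)=-\beta\ell(y)+\beta\gamma\big(\chi_i(x,y)-|x-\mathbf 1/4|^2-|y|^2\big).$$

Use the same $M$ and $M'$ for all $i$. Let $\eta(x)=q(x)-|x|^2$, so that $0\le\eta\le n\rho^2/4$. By (14) and (15), the average over $z$ of the new value function at $x\in A$ is

$$\ell'(x)+\frac{\beta\gamma}2\max_{y\in B}\{\chi_i(x,y)+\eta(x-\mathbf 1/4)+\eta(y)\}.$$

Here $\ell'$ is affine, has coefficients bounded by $C$, and does not depend on $i$.

Apply step 3 again, with the set $E\cup A$ in place of $E$, and with $s=7/8$, $B'=A$, $A'=\{\mathbf 1\}$ and $F(x,y,z)=-\beta\ell'(y)$. Again use the same constants for all $i$. The value at $(\mathbf 1,0)$ becomes a constant independent of $i$ plus

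$$\frac{\beta^2\gamma}2\max_{(x,y)\in A\times B}\{\chi_i(x,y)+\eta(x-\mathbf 1/4)+\eta(y)\}.$$

This maximum is at most $n\rho^2/2$ for $i=0$ and at least $n\rho^2$ for $i\ge1$.

Adding one constant to all the returns and dividing by another puts all $m+1$ problems in $\mathcal B$. The value in problem $i\ge1$ then exceeds that in problem $0$ by at least $2^{-2S^2-C_1S}$, for a constant $C_1$. The returns of the two problems agree outside ball $i$.

*Step 5: counting evaluations.* Let $S$ be the largest integer with $2^{-2S^2-C_1S}>2\epsilon$. Then $S\le C\sqrt{\log(1/\epsilon)}$, and by maximality

$$m\ge c\,2^{2nS^2}\ge\epsilon^{-n}2^{-CS}.$$

Run the algorithm on problems $0$ and $i$ with the same random numbers. The two runs agree until a point of ball $i$ is evaluated. The output is within $\epsilon$ of the value of problem $0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So on problem $0$ the algorithm evaluates a point of ball $i$ with probability at least $1/3$. The balls are disjoint, so its expected number of evaluations on problem $0$ is at least $m/3$. ∎

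## References

Aggarwal, A., M. M. Klawe, S. Moran, P. Shor, and R. Wilber (1987): "Geometric Applications of a Matrix-Searching Algorithm," *Algorithmica*, 2, 195–208.

Akian, M., S. Gaubert, and A. Lakhoua (2008): "The Max-Plus Finite Element Method for Solving Deterministic Optimal Control Problems: Basic Properties and Convergence Analysis," *SIAM Journal on Control and Optimization*, 47(2), 817–848.

Arya, R., S. Arya, G. D. da Fonseca, and D. M. Mount (2022): "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes," *ACM Transactions on Algorithms*, 18(4).

Brady, M. L. (1998): "A Fast Discrete Approximation Algorithm for the Radon Transform," *SIAM Journal on Computing*, 27(1), 107–119.

Candès, E., L. Demanet, and L. Ying (2009): "A Fast Butterfly Algorithm for the Computation of Fourier Integral Operators," *Multiscale Modeling and Simulation*, 7(4), 1727–1750.

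Chow, C.-S., and J. N. Tsitsiklis (1989): "The Complexity of Dynamic Programming," *Journal of Complexity*, 5(4), 466–488.

"The Cost of Solving a Discounted Bellman Equation at One State" (2026): arXiv:2612.24076.

Druedahl, J., and T. H. Jørgensen (2017): "A General Endogenous Grid Method for Multi-Dimensional Models with Non-Convexities and Constraints," *Journal of Economic Dynamics and Control*, 74, 87–107.

Dudley, R. M. (1974): "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10(3), 227–236.

Ewald, G., D. G. Larman, and C. A. Rogers (1970): "The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space," *Mathematika*, 17, 1–20.

Fukushima, K., and Y. Waki (2013): "A Polyhedral Approximation Approach to Concave Numerical Dynamic Programming," *Journal of Economic Dynamics and Control*, 37(11), 2322–2335.

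Gordon, G., and S. Qiu (2018): "A Divide and Conquer Algorithm for Exploiting Policy Function Monotonicity," *Quantitative Economics*, 9(2), 521–540.

Hartman, P. (1959): "On Functions Representable as a Difference of Convex Functions," *Pacific Journal of Mathematics*, 9(3), 707–713.

Iskhakov, F., T. H. Jørgensen, J. Rust, and B. Schjerning (2017): "The Endogenous Grid Method for Discrete-Continuous Dynamic Choice Models with (or without) Taste Shocks," *Quantitative Economics*, 8(2), 317–365.

Lucet, Y. (1997): "Faster than the Fast Legendre Transform, the Linear-Time Legendre Transform," *Numerical Algorithms*, 16, 171–185.

Macbeath, A. M. (1952): "A Theorem on Non-Homogeneous Lattices," *Annals of Mathematics*, 56(2), 269–293.

Matoušek, J. (1992): "Efficient Partition Trees," *Discrete and Computational Geometry*, 8, 315–334.

Schneider, R. (2014): *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

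Yarotsky, D. (2017): "Error Bounds for Approximations with Deep ReLU Networks," *Neural Networks*, 94, 103–114.

Zhang, S., and X. A. Sun (2022): "Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization," *Mathematical Programming*, 196, 935–985.
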